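\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lema}[teo]{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\Gl}{\mathrm{Gl}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\title{Semigroups and Bounded Generation of $\Sl(n,\HH)$ by a Root Subgroup and One Element}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Let $G=\Sl(n,\HH)$, $n\geq 2$, and let $U$ be a root subgroup, that is, the abelian group of matrices $1+qE_{rs}$, $q\in\HH$, for fixed $r\neq s$. Put $N=n^2+1$. We prove that $(Ub)^N$ is dense in $G$ for all $b$ in a nonempty Zariski open set, and that $O_0UO_1\cdots UO_N=G$ for all nonempty open sets $O_i\subset G$. Both statements fail for $N<n^2$, so the number of factors is optimal up to one. For $n=2$ it is exactly optimal. It follows that a subsemigroup containing $U$ equals $G$ if and only if it is strongly irreducible on $\HH^n$. We also obtain sufficient conditions for the system $\dot g=Ag+uBg$, with unrestricted controls, to be controllable in arbitrarily short time.

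\medskip
\textbf{MSC 2020.} 22E46, 20M20, 93B05.

\section{Introduction and main results}

Let $G=\Sl(n,\HH)$, $n\geq2$, be the special linear group over the quaternions. We ask how much a subsemigroup of $G$ must contain in order to be all of $G$, and how many factors are then needed to write an arbitrary element.

Rodrigues, San Martin and Santana \cite[Theorem 3.1]{RSS} proved that a subsemigroup $S$ equals $G$ if it has nonempty interior and contains one of the $15$-dimensional groups $\Sl(2,\HH)_{r,s}$ acting on two coordinates. Their theorem continues the work of Dos Santos and San Martin on complex simple groups \cite{DS1} and on some split real forms \cite{DS2}. In \cite{DS2} it is also observed, using a result of Abels, that Zariski density can replace the assumption on the interior in theorems of this kind. All these proofs argue by contradiction. By San Martin and Tonelli \cite{ST}, a proper semigroup with interior points has an invariant control set inside an open cell of some flag manifold, and a noncontractible sphere is then found in this set. The argument gives no bound on the number of factors.

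We replace $\Sl(2,\HH)_{r,s}$ by its $4$-dimensional abelian subgroup
\[
U=\{1+qE_{rs}:q\in\HH\},
\]
called a root subgroup, and we bound the number of factors. Our main result, Theorem \ref{main}, says that for $N=n^2+1$,
\begin{equation}\label{intro1}
G=O_0\,U\,O_1\,U\cdots U\,O_N
\end{equation}
for all nonempty open sets $O_0,\dots,O_N\subset G$, however small. Taking $O_i=\operatorname{int}S$ recovers the theorem of \cite{RSS}. A single matrix can take the place of the open sets: for all $b$ in a nonempty Zariski open subset of $G$,
\begin{equation}\label{intro2}
(Ub)^{N}\ \text{is dense in }G,
\end{equation}
and $(Ub)^{2N}=G$. No inverse of $b$ is used. As a consequence, a subsemigroup containing $U$ is the whole group exactly when it is strongly irreducible on $\HH^n$ (Corollary \ref{semigroup}).

There is little room for improvement. Statements (\ref{intro1}) and (\ref{intro2}) are false for $N<n^2$, and when $n=2$ they are false for $N=n^2$ as well. For $n\geq3$ we do not decide between $n^2$ and $n^2+1$. Even with $\Sl(2,\HH)_{r,s}$ in place of $U$, they require $N\geq(4n^2-1)/15$. Finally, no algebraic subgroup of dimension less than $4$ can play the role of $U$.

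The closest quantitative results that we know concern groups rather than semigroups, and commutative fields. Halasi \cite{Hal} bounds by a polynomial in $n$ the diameter of $\Sl(n,K)$ for symmetric generating sets containing a root subgroup; see Eberhard \cite{Ebe} for finite classical groups. For one-parameter subgroups of compact Lie groups, uniform bounds are given by D'Alessandro \cite{DA}, following Lowenthal. In our situation the order of the factors is prescribed. Moreover, a real polynomial map whose image has interior points need not have dense image, so a rank computation is not enough.

Our proof is a direct construction. We spend $(n-1)^2$ copies of $U$ to bring $n$ other copies close to a position where they have a common center. With large parameters, these $n$ copies approximate a real hypersurface in the stabilizer of a line. Another $n-1$ copies move that line. One real equation remains, caused by the noncommutativity of $\HH$, and the last copy of $U$ takes care of it.

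Section 2 fixes notation. Section 3 proves the main theorem and its consequence for semigroups. Section 4 applies it to control systems, and Section 5 contains the lower bounds.

\section{Background}

Column vectors have scalars on the right and row vectors have scalars on the left. We write $|\det|$ for the Dieudonn\'e determinant, normalized to be the norm on $1\times1$ matrices. The group $G=\{g:|\det g|=1\}$ is a connected real algebraic group of dimension $4n^2-1$.

Dimensions, rational maps and the Zariski topology always refer to real coordinates. A rational map is \emph{regular} on a set if it is defined at all of its points. Invertibility of a quaternionic matrix is a Zariski open condition, and inversion is regular. Nonempty Zariski open subsets of $G^k$ or of $G\times\HH$ are open and dense in the usual topology. The words open, dense and closure, without qualification, refer to the usual topology.

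We use the following facts on semialgebraic sets \cite[Chapter 2]{BCR}. The image of a semialgebraic set $X$ under a semialgebraic map is semialgebraic, of dimension at most $\dim X$. If $X\neq\emptyset$, then $\dim(\cl X\setminus X)<\dim X$. Hence, in a real algebraic manifold, a dense semialgebraic set contains an open dense set, and a semialgebraic set of measure zero is nowhere dense.

All root subgroups are conjugate by permutation matrices, which lie in $G$. So we fix
\[
v=e_1,\qquad \varphi=(0,\dots,0,1),\qquad t(q)=1+vq\varphi,\qquad U=\{t(q):q\in\HH\}.
\]
Matrices are written in blocks according to $\HH^n=\HH\oplus\HH^{n-1}$. A row that annihilates $v$, such as $\varphi$, is identified with the row of its last $n-1$ entries. The stabilizer $P\subset G$ of the line $v\HH$ consists of the matrices
\begin{equation}\label{par}
p=\mat{\lambda(p)}{*}{0}{M(p)},\qquad |\lambda(p)|\,|\det M(p)|=1 .
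\end{equation}
For $y\in\HH^{n-1}$ and real $\varepsilon\neq0$ we put
\[
Q(y)=\mat{1}{0}{y}{I},\qquad
\delta_\varepsilon\mat{\lambda}{\psi}{y}{M}=\mat{\lambda}{\varepsilon\psi}{y/\varepsilon}{M}.
\]
The map $\delta_\varepsilon$ is conjugation by $\diag(\varepsilon,I)$, so it is an automorphism of $G$.

The following change of variables is standard for discrete bilinear systems of rank one; see Goka, Tarn and Zaborszky \cite{GTZ}.

\begin{lema}\label{steer}
Let $g_1,\dots,g_k\in G$, $x_1\in\HH^n$ and $c\in\HH^k$. Define $x_{i+1}=g_i(x_i+vc_i)$ for $1\le i\le k$. Then
\[
x_{k+1}=g_k\cdots g_1x_1+\sum_{i=1}^k g_k\cdots g_i\,v\,c_i .
\]
If $\varphi x_i\neq0$ for $1\le i\le k$ and $q_i=c_i(\varphi x_i)^{-1}$, then
\[
g_kt(q_k)\cdots g_1t(q_1)\,x_1=x_{k+1}.
\]
\end{lema}

\begin{proof}
The first formula follows by induction. The second holds because $t(q_i)x_i=x_i+vc_i$.
\end{proof}

\section{Bounded generation of $\Sl(n,\HH)$}

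This section is devoted to the following theorem.

\begin{teo}\label{main}
Let $n\geq2$, $N=n^2+1$, and let $U$ be a root subgroup of $G=\Sl(n,\HH)$. There is a Zariski open set $\Omega\subset G^{N-1}$, containing a tuple of the form $(b,\dots,b)$, such that
\[
X=U\,b_1\,U\,b_2\cdots b_{N-1}\,U
\]
is dense in $G$ whenever $(b_1,\dots,b_{N-1})\in\Omega$. Moreover:
\begin{enumerate}
\item $O_0UO_1\cdots UO_N=G$ for all nonempty open sets $O_0,\dots,O_N\subset G$.
\item For all $b$ in a nonempty Zariski open set $\Omega_0\subset G$, the set $(Ub)^N$ is dense in $G$ and $(Ub)^{2N}=G$.
\end{enumerate}
\end{teo}

We first define $\Omega$ and then prove four lemmas. Divide the $n^2$ matrices $b_i$ into $n$ consecutive groups of $n$, and rename them so that $X=\mathcal E\,\mathcal C$ with
\[
\mathcal E=Uh_n\,Uh_{n-1}\cdots Uh_1,\qquad
\mathcal C=U\,\mathcal K_{n-1}\,U\cdots U\,\mathcal K_1\,U .
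\]
Here each $\mathcal K_j$ has the form $g_{n-1}U\cdots Ug_1Ug_0$, with its own matrices $g_0,\dots,g_{n-1}$. The first condition is imposed on every $\mathcal K_j$.

\begin{itemize}
\item[C1.] The vector $v$ and the vectors $g_{n-1}\cdots g_iv$, $1\le i\le n-1$, form a basis of $\HH^n$. In Lemma \ref{steer}, with $k=n-1$ and $x_1=g_0v$, there is then a unique $c$ with $x_n\in v\HH$. We require that $\varphi x_i\neq0$, $1\le i\le n-1$, for this $c$.
\end{itemize}

Under C1, the vector $y$ of the last $n-1$ coordinates of $x_n$ is an invertible affine function of $c$. So Lemma \ref{steer} gives a smooth map $y\mapsto K_j(y)\in\mathcal K_j$, defined near $0\in\HH^{n-1}$, such that
\begin{equation}\label{Kj}
\text{the lower left block of $K_j(y)$ equals $y$.}
\end{equation}
In particular $m_j=K_j(0)$ lies in $P$. Put
\[
R_j=M(m_j),\qquad D_j=\diag(\lambda(m_j),R_j),\qquad D=D_{n-1}\cdots D_1\in G,
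\]
and define rows $\varphi_1=\varphi$ and $\varphi_j=\varphi R_{j-1}\cdots R_1$ for $2\le j\le n$. The other two conditions are the following.

\begin{itemize}
\item[C2.] Both $\varphi_1,\dots,\varphi_{n-1}$ and $\varphi_2,\dots,\varphi_n$ are bases of the space of rows of length $n-1$.
\item[C3.] The vectors $w_i=h_n\cdots h_{i+1}v$, $1\le i\le n$ (with $w_n=v$), form a basis of $\HH^n$, and $\varphi h_i\cdots h_1v\neq0$ for $1\le i\le n$.
\end{itemize}

Let $\Omega$ be the set of tuples satisfying C1, C2 and C3.

\begin{lema}\label{generic}
The set $\Omega$ is Zariski open and contains a tuple $(b,\dots,b)$.
\end{lema}

\begin{proof}
Where the basis condition of C1 holds, $c$ and the $x_i$ are regular functions of the tuple. So C1 is Zariski open, and the $m_j$ are regular where it holds. It follows that $\Omega$ is Zariski open.

For a constant tuple, the basis conditions in C1 and C3 both say that $v,bv,\dots,b^{n-1}v$ is a basis. The remaining part of C3 holds for $b=1+E_{n1}$. Two nonempty Zariski open subsets of $G$ meet, so it suffices to find one $b$ satisfying C1 and C2.

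Choose a real basis $f_0=v,f_1,\dots,f_{n-1}$ with $\varphi f_k=1$ for $k\neq0$, indices being read modulo $n$. In the dual basis, $\varphi=f_1^*+\dots+f_{n-1}^*$. Let $\sigma f_k=f_{k+1}$, and for real $\tau$ put
\[
b=\sigma(1-\tau vf_1^*)\in G.
\]
The basis condition holds for $\tau=0$, hence for small $\tau$. The choice $c=(\tau,0,\dots,0)$ gives $x_i=f_i$ for $1\le i\le n$. Thus $x_n=v$ and $\varphi x_i=1$ for $i<n$. So C1 holds, and every $m_j$ equals
\[
m=b^{n-1}t(\tau)\,b .
\]
Since $m$ is invertible, C2 reduces to the independence of $\varphi,\varphi m,\dots,\varphi m^{n-2}$. This is clear for $n=2$, so let $n\geq3$.

At $\tau=0$ we have $m=1$, and the derivative of $m$ there is
\[
m'=\sigma^{n-1}v\varphi\sigma-\sum_{i=0}^{n-1}\sigma^{n-i}vf_1^*\sigma^i
=f_{n-1}(f_0^*+\dots+f_{n-2}^*)-\sigma^{-1}.
\]
Hence
\[
f_k^*m'=-f_{k+1}^*\quad(1\le k\le n-2),\qquad f_{n-1}^*m'=f_1^*+\dots+f_{n-2}^*.
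\]
Identify the real span of $f_1^*,\dots,f_{n-1}^*$ with $\RR[z]/(\chi)$ by $f_k^*\leftrightarrow z^{k-1}$, where
\[
\chi(z)=z^{n-1}+(1+z+\dots+z^{n-3}).
\]
Right multiplication by $-m'$ becomes multiplication by $z$, and $\varphi$ becomes $\pi(z)=1+z+\dots+z^{n-2}$. We have $\chi-\pi=z^{n-2}(z-1)$, and $\pi$ vanishes neither at $0$ nor at $1$. So $\pi$ and $\chi$ are coprime, and the rows $\varphi(m')^k$, $0\le k\le n-2$, are independent.

For small $\tau\neq0$ the same holds with $(m-1)/\tau$ in place of $m'$, and therefore with $m$. These rows are real, so they are also independent over $\HH$.
\end{proof}

The next lemma treats an idealized version of $\mathcal C$, in which the $n$ root subgroups have the same center and are separated by arbitrary matrices $Q(y)$. For $q\in\HH^n$ and $y=(y_1,\dots,y_{n-1})\in(\HH^{n-1})^{n-1}$ put
\[
W(q,y)=T_n\,Q(y_{n-1})\,T_{n-1}\cdots Q(y_1)\,T_1,\qquad T_j=\mat{1}{q_j\varphi_j}{0}{I}.
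\]

\begin{lema}\label{model}
Assume C2. There are a nonempty Zariski open set $\mathcal M\subset\Gl(n-1,\HH)$ and a regular map $\Lambda:\mathcal M\to\HH$, with $|\Lambda(M)|=|\det M|^{-1}$, having the following property. For all $M\in\mathcal M$ and $\kappa\in\HH\setminus\{0\}$ there is a point $(q,y)$ such that
\[
W(q,y)=\mat{\kappa\Lambda(M)\kappa^{-1}}{0}{*}{M},
\]
and such that the upper right block of $W$ is a submersion at this point.
\end{lema}

\begin{proof}
For invertible $M$ consider the spaces of rows
\begin{align*}
F_j&=\spn\{\varphi_1,\dots,\varphi_j\}&&(0\le j\le n-1),\\
F'_j&=\spn\{\varphi_{j+1}M,\dots,\varphi_nM\}&&(1\le j\le n).
\end{align*}
By C2 their dimensions over $\HH$ are $j$ and $n-j$. Let $\mathcal M$ be the set of $M$ for which $F_j$ and $F'_{j+1}$ are complementary for $0\le j\le n-1$. It is Zariski open, and it contains the matrix defined by $\varphi_{i+1}M=\varphi_i$, $1\le i\le n-1$.

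Let $M\in\mathcal M$. For $1\le j\le n-1$ there is a unique row
\[
\gamma_j\in F'_j\cap(\varphi_j+F_{j-1}).
\]
Then $\gamma_1,\dots,\gamma_j$ is a basis of $F_j$. Since $F_j\cap F'_{j+1}=0$, we have $\gamma_j\notin F'_{j+1}$, so $\gamma_j,\dots,\gamma_{n-1}$ is a basis of $F'_j$. Write $M-I=\sum_{i=1}^{n-1}z_i\gamma_i$ with columns $z_i$, and put
\[
M_j=I+\sum_{i\le j}z_i\gamma_i=M-\sum_{i>j}z_i\gamma_i\qquad(0\le j\le n-1).
\]
The first expression shows that $\varphi_jM_{j-1}\in\gamma_j+F_{j-1}$ for $j\le n-1$. The second shows that $\varphi_jM_{j-1}\in\varphi_jM+F'_j\subset F'_{j-1}\setminus F'_j$ for $j\geq2$. With $\gamma_n=0$ we conclude that
\[
\varphi_1M_0=\gamma_1,\qquad \varphi_jM_{j-1}=\gamma_j-s_j\gamma_{j-1}\quad(2\le j\le n),
\]
for some nonzero quaternions $s_j$. Now define
\[
q_1=1,\qquad q_j=q_{j-1}s_j^{-1},\qquad y_j=z_jq_j^{-1},\qquad \beta_0=0,\qquad\beta_j=q_j\gamma_j .
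\]
Then
\[
\beta_j=\beta_{j-1}+q_j\varphi_jM_{j-1},\qquad M_j=M_{j-1}+y_j\beta_j .
\]
These equations describe the last $n-1$ columns of the partial products of $W$: the factor $T_j$ sends $\binom{\beta_{j-1}}{M_{j-1}}$ to $\binom{\beta_j}{M_{j-1}}$, and $Q(y_j)$ sends the latter to $\binom{\beta_j}{M_j}$. So the last $n-1$ columns of $W(q,y)$ are $\binom{\beta_n}{M_{n-1}}=\binom{0}{M}$.

Let $\Lambda(M)$ be the upper left entry of $W(q,y)$. All the quantities above are regular functions of $M\in\mathcal M$, and $|\Lambda(M)|\,|\det M|=1$ because $W(q,y)\in G$.

To check the submersion property, write $W=W'Q(y_j)W''$. The upper right block of $W''$ is $\beta_j$. Let $\rho_j$ be that of $W'=T_nQ(y_{n-1})\cdots T_{j+1}$. Right multiplication by $Q(y_i)$ leaves an upper right block unchanged, and right multiplication by $T_i$ adds a multiple of $\varphi_i$ to it. Hence
\[
\rho_j\in q_n\varphi_n+\spn\{\varphi_{j+1},\dots,\varphi_{n-1}\},
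\]
and $\rho_j\neq0$ by C2. Replacing $y_j$ by $y_j+z$ adds $\rho_jz\beta_j$ to the upper right block of $W$. So the image of the differential contains $\HH\beta_j$ for $1\le j\le n-1$, and these lines span the space of rows.

This settles the case $\kappa=1$. Conjugation by $\diag(\kappa,I)$ replaces $q_j$ by $\kappa q_j$ and $y_j$ by $y_j\kappa^{-1}$, and gives the general case.
\end{proof}

We now show that $W$ is a rescaled limit of $\mathcal C$.

\begin{lema}\label{core}
Assume C1 and C2. Let $p\in P$ be such that $M(p)\in\mathcal M$ and the quaternion $\lambda(p)$ is conjugate to $\Lambda(M(p))$. Then $Dp\in\cl\mathcal C$.
\end{lema}

\begin{proof}
For $\theta=(q,y)$ in a bounded set and small $\varepsilon\neq0$, the matrix
\[
C(\varepsilon,\theta)=t(q_n/\varepsilon)\,K_{n-1}(\varepsilon y_{n-1})\,t(q_{n-1}/\varepsilon)\cdots K_1(\varepsilon y_1)\,t(q_1/\varepsilon)
\]
is defined and lies in $\mathcal C$. Put $\Phi(\varepsilon,\theta)=\delta_\varepsilon(D^{-1}C(\varepsilon,\theta))$.

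We have $\delta_\varepsilon(D)=D$ and $\delta_\varepsilon(t(q_j/\varepsilon))=t(q_j)$. By (\ref{Kj}), the matrix $\delta_\varepsilon(K_j(\varepsilon y_j))$ extends smoothly to $\varepsilon=0$, with value
\[
\mat{\lambda(m_j)}{0}{y_j}{R_j}=D_j\,Q(R_j^{-1}y_j).
\]
So $\Phi$ extends smoothly to $\varepsilon=0$. For $\Delta=\diag(\mu,R)$ we have
\[
\Delta^{-1}t(q_j)\Delta=\mat{1}{\mu^{-1}q_j\varphi R}{0}{I},\qquad
\Delta^{-1}Q(z)\Delta=Q(R^{-1}z\mu).
\]
Using these formulas, move all the $D_j$ to the left in $\Phi(0,\theta)$, where they cancel $D^{-1}$. This shows that $\Phi(0,\cdot)$ is the composite of $W$ with an invertible real linear change of the parameters.

Let $\Psi$ be the upper right block of $\Phi$, and $\psi$ that of $p$. By Lemma \ref{model} there is $\theta_0$ such that $\Phi(0,\theta_0)$ has the same diagonal blocks as $p$, $\Psi(0,\theta_0)=0$, and $\Psi(0,\cdot)$ is a submersion at $\theta_0$. The implicit function theorem gives $\theta(\varepsilon)\to\theta_0$ with
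\[
\Psi(\varepsilon,\theta(\varepsilon))=\varepsilon\psi .
\]
Consider $D^{-1}C(\varepsilon,\theta(\varepsilon))=\delta_\varepsilon^{-1}\Phi(\varepsilon,\theta(\varepsilon))$. Its upper right block is $\psi$, its lower left block is $O(\varepsilon)$, and its diagonal blocks tend to those of $p$. So it tends to $p$ as $\varepsilon\to0$.
\end{proof}

Two quaternions are conjugate if and only if they have the same norm and the same real part. In Lemma \ref{core} the norms agree automatically, by (\ref{par}). The last lemma deals with the real parts.

\begin{lema}\label{line}
Let $\lambda_1,\lambda_2\in\HH$ be independent over $\RR$, and put $\ell(s)=\lambda_1+s\lambda_2$. Let $Z\subset\RR$ be finite, and let $r:\RR\setminus Z\to\HH$ be a rational function with $|r(s)|=|\ell(s)|$. Then there are $s_k\in\RR\setminus Z$ and unit quaternions $u_k\to1$ such that $\ell(s_k)u_k$ is conjugate to $r(s_k)$.
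\end{lema}

\begin{proof}
The equality of norms shows that $r$ has no real pole and that $r(s)/s$ is bounded at infinity. Being rational, $r(s)/s$ has the same finite limit $r_\infty$ at $+\infty$ and $-\infty$. Since $\ell$ never vanishes,
\[
f(s)=\frac{\re(r(s)-\ell(s))}{|\ell(s)|}
\]
extends continuously to $\RR$. Its limits at $\pm\infty$ are $\pm\re(r_\infty-\lambda_2)/|\lambda_2|$. So either $f$ has a zero or it tends to $0$ at infinity. In both cases $f(s_k)\to0$ for some sequence $s_k\notin Z$.

Write
\[
\ell(s_k)=|\ell(s_k)|\exp(\alpha_k\iota_k),\qquad \re r(s_k)=|\ell(s_k)|\cos\alpha'_k,
\]
with $\iota_k$ a unit imaginary quaternion and $\alpha_k,\alpha_k'\in[0,\pi]$. By uniform continuity of $\arccos$, we have $\alpha_k'-\alpha_k\to0$. Take $u_k=\exp((\alpha'_k-\alpha_k)\iota_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a tuple in $\Omega$. Given $(g,\lambda)\in G\times\HH$, apply Lemma \ref{steer} with
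\[
k=n,\qquad g_i=h_{i+1}\ (i<n),\qquad g_n=1,\qquad x_1=h_1Dv\lambda .
\]
By C3 there is a unique $c$ for which $x_{n+1}=gv$, and it is polynomial in $(g,\lambda)$. On the Zariski open set where $\varphi x_i\neq0$ for $1\le i\le n$, the lemma gives a regular map
\[
e(g,\lambda)=t(q_n)h_n\cdots t(q_1)h_1\in\mathcal E\qquad\text{with}\qquad e(g,\lambda)Dv\lambda=gv .
\]
On this set we can therefore write
\begin{equation}\label{fact}
g=e(g,\lambda)\,D\,p(g,\lambda),
\end{equation}
where $p(g,\lambda)\in P$ is regular and has upper left entry $\lambda$. Let $\mathcal G\subset G\times\HH$ be the Zariski open subset where in addition $M(p(g,\lambda))\in\mathcal M$.

The set $\mathcal G$ is nonempty. Indeed, take $M\in\mathcal M$, $\lambda=|\det M|^{-1}$ and $g=h_n\cdots h_1D\diag(\lambda,M)$. Then $c=0$, the $\varphi x_i$ are nonzero by C3, and $p(g,\lambda)=\diag(\lambda,M)$. So the projection of $\mathcal G$ to $G$ is dense, and it suffices to show that $g\in\cl X$ whenever $(g,\lambda_1)\in\mathcal G$.

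For such a pair $\lambda_1\neq0$. Choose $\lambda_2\notin\RR\lambda_1$ and put $\ell(s)=\lambda_1+s\lambda_2$. Then $(g,\ell(s))\in\mathcal G$ for $s$ outside a finite set $Z$. The function
\[
r(s)=\Lambda\bigl(M(p(g,\ell(s)))\bigr)
\]
is rational, and $|r(s)|=|\ell(s)|$ by (\ref{par}) and Lemma \ref{model}. Let $s_k$ and $u_k$ be given by Lemma \ref{line}, and put
\[
p_k=p(g,\ell(s_k))\,\diag(u_k,I)\in P.
\]
The second factor does not change the lower right block. The upper left entry of $p_k$ is $\ell(s_k)u_k$, which is conjugate to $r(s_k)=\Lambda(M(p_k))$. So $Dp_k\in\cl\mathcal C$ by Lemma \ref{core}, and (\ref{fact}) gives
\[
g\,\diag(u_k,I)=e(g,\ell(s_k))\,Dp_k\in\mathcal E\cdot\cl\mathcal C\subset\cl X .
\]
Letting $k\to\infty$ we get $g\in\cl X$. Hence $X$ is dense.

For statement 1, choose $(b_1,\dots,b_{N-1})\in\Omega\cap(O_1\times\dots\times O_{N-1})$ and $b_0\in O_0$. For every $g\in G$ the open set $b_0^{-1}gO_N^{-1}$ meets $X$, so $g\in b_0XO_N$.

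For statement 2, let $\Omega_0=\{b:(b,\dots,b)\in\Omega\}$, which is nonempty and Zariski open by Lemma \ref{generic}. For $b\in\Omega_0$ the set $(Ub)^N=Xb$ is dense and semialgebraic, so it contains an open dense set $O$. For every $g$ the sets $gO^{-1}$ and $O$ meet, and therefore $G=OO\subset(Ub)^{2N}$.
\end{proof}

A subsemigroup of $G$ is \emph{strongly irreducible} if it preserves no nonempty finite union of nonzero proper quaternionic subspaces of $\HH^n$.

\begin{coro}\label{semigroup}
Let $S\subset G$ be a subsemigroup containing a root subgroup $U$. The following are equivalent: (a) $S=G$; (b) $S$ is Zariski dense; (c) $S$ is strongly irreducible. In particular, $S=G$ if $\operatorname{int}S\neq\emptyset$.
\end{coro}

\begin{proof}
Clearly (a) implies (c). If (b) holds, then $S$ contains some $b\in\Omega_0$, hence $(Ub)^{2N}=G$. The implication from (c) to (b) belongs to the classical theory of irreducible groups containing root subgroups (compare McLaughlin \cite{McL} and, for quaternions, Bashkirov \cite{Bas}). We include a proof.

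The Zariski closure $L$ of $S$ is a group with finitely many connected components. By (c) its identity component $L^0$, and so its Lie algebra $\mathfrak l$, is irreducible on $\HH^n$. Thus neither of the analytic functions $h\mapsto\varphi hv$ and $h\mapsto\varphi h^{-1}v$ vanishes identically on $L^0$. Choose $h\in L^0$ where both are nonzero, and put $v'=hv$, $\varphi'=\varphi h^{-1}$. Take as a basis of $\HH^n$ the vector $v$, then a basis of $\ker\varphi\cap\ker\varphi'$, then $v'$. In this basis the subspaces $v\HH\varphi$ and $v'\HH\varphi'$ of $\mathfrak l$ are $\HH E_{1n}$ and $\HH E_{n1}$. So $\mathfrak l$ contains $E_{11}-E_{nn}$, as well as
\[
[pE_{1n},qE_{n1}]-[qpE_{1n},E_{n1}]=(pq-qp)E_{11}\qquad(p,q\in\HH),
\]
and hence $(\operatorname{Im}\HH)E_{11}$.

The operator $\mathrm{ad}(iE_{11})^2$ is $-1$ on the two off-diagonal blocks and has eigenvalues in $\{0,-4\}$ on block diagonal matrices. The operator $\mathrm{ad}(E_{11}-E_{nn})$ has positive eigenvalues on the upper right block and negative ones on the lower left block. So $\mathfrak l$ is the sum of a block diagonal part, a space $Y$ of lower left blocks, and a space $Y'$ of upper right blocks.

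Bracketing with $\diag(a,M)\in\mathfrak l$ sends $y\in Y$ to $My-ya$ and $\psi\in Y'$ to $a\psi-\psi M$. Taking $M=0$ and $a$ imaginary shows that $Y$ and $Y'$ are quaternionic subspaces. For general $\diag(a,M)\in\mathfrak l$ we then get $MY\subset Y$ and $Y'M\subset Y'$. Hence the subspaces $\HH\oplus Y$ and $0\oplus\bigcap_{\psi\in Y'}\ker\psi$ are $\mathfrak l$-invariant. By irreducibility, $Y$ and $Y'$ are the full blocks. These generate $\mathfrak{sl}(n,\HH)$, so $L=G$.
\end{proof}

\section{Application to controllability}

Statement 2 of Theorem \ref{main} is already a controllability result: for $b\in\Omega_0$, the discrete-time system $g_{k+1}=t(u_k)\,b\,g_k$, $u_k\in\HH$, joins any two points of $G$ in exactly $2n^2+2$ steps. In continuous time we obtain the following.

\begin{teo}\label{control}
Let $A,B\in\mathfrak{sl}(n,\HH)$ satisfy these conditions.
\begin{enumerate}
\item[H1.] $A$ and $B$ generate the Lie algebra $\mathfrak{sl}(n,\HH)$.
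\item[H2.] $B=\diag(a_1+i\omega_1,\dots,a_n+i\omega_n)$ with $a_r,\omega_r\in\RR$, where $a_1>a_n$, $a_1>a_r>a_n$ for $1<r<n$, $\omega_1\omega_n\neq0$ and $\omega_1\neq\pm\omega_n$.
\item[H3.] The $(1,n)$ entry $p$ of $A$ lies neither in $\CC$ nor in $\CC j$.
\end{enumerate}
Then for every $T>0$ the system $\dot g=Ag+uBg$, with piecewise constant controls $u\in\RR$, joins any two points of $G$ in time at most $T$.
\end{teo}

Theorem 4.1 of \cite{RSS} assumes also that $\omega_1/\omega_n$ is irrational and that the $(n,1)$ entry satisfies H3, and it does not bound the time. The limit used below is due to Jurdjevic and Kupka \cite{JK} (see also El Assoudi, Gauthier and Kupka \cite{EGK}), and we apply it as in \cite{RSS}.

\begin{proof}
Let $\mathcal R_T$ be the set reachable from $1$ in time at most $T$. Since $\mathcal R_T\mathcal R_{T'}\subset\mathcal R_{T+T'}$, the set $\Sigma=\bigcap_{T>0}\cl\mathcal R_T$ is a closed semigroup. It contains $e^{sB}=\lim_{\tau\to0^+}e^{\tau A+sB}$ for all $s\in\RR$.

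Fix $\rho\geq0$ and $\theta\in\RR$, and put $\tau_s=\rho e^{-s(a_1-a_n)}$. Then
\[
\exp\bigl(\tau_s\,e^{sB}Ae^{-sB}\bigr)=e^{sB}e^{\tau_sA}e^{-sB}\in\cl\mathcal R_T\qquad\text{for }T>\tau_s .
\]
By recurrence on the torus, we can let $s\to+\infty$ along a sequence for which $(e^{is\omega_1},e^{is\omega_n})\to(e^{i\theta\omega_1},e^{i\theta\omega_n})$. Then $\tau_s\to0$, and by H2 all entries of $\tau_se^{sB}Ae^{-sB}$ other than the $(1,n)$ entry tend to $0$. Write $p=p_1+p_2j$, with $p_1,p_2\in\CC\setminus\{0\}$ by H3. We get $t(\rho\,p(\theta))\in\Sigma$, where
\[
p(\theta)=e^{i\theta\omega_1}pe^{-i\theta\omega_n}
=e^{i\theta(\omega_1-\omega_n)}p_1+e^{i\theta(\omega_1+\omega_n)}p_2j .
\]
So $t(q)\in\Sigma$ for every $q$ in the closed convex cone generated by this curve.

Let $\xi$ be a real linear functional that is nonnegative on this cone. Then $\xi(p(\theta))$ is a nonnegative trigonometric polynomial with mean zero, so it vanishes identically. The frequencies $\omega_1\pm\omega_n$ are nonzero and have different absolute values, hence $\xi=0$. Thus the cone is $\HH$, and $U\subset\Sigma$.

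By H1 and Krener's theorem \cite{Kre}, $\mathcal R_\tau$ contains a nonempty open set $O$ for each $\tau>0$. As $O$ is open,
\[
UO\subset(\cl\mathcal R_\tau)\,O=\mathcal R_\tau O\subset\mathcal R_{2\tau}.
\]
Theorem \ref{main} gives $G=O(UO)^N\subset\mathcal R_{(2N+1)\tau}$. Take $\tau=T/(2N+1)$ and use right invariance.
\end{proof}

\section{Lower bounds and optimality}

We first show that the number $n^2+1$ in Theorem \ref{main} can be lowered by at most one.

\begin{teo}\label{lower}
Let $L\subset G$ be an algebraic subgroup and $k\geq1$. Suppose that $k\dim L<4n^2-1$, or that $n=2$, $L=U$ and $k=4$. Then $Lb_1\cdots Lb_k$ is nowhere dense for all $b_1,\dots,b_k\in G$, and there are nonempty open sets $O_0,\dots,O_k$ with $O_0LO_1\cdots LO_k\neq G$.
\end{teo}

\begin{proof}
We claim that $Lb_1\cdots Lb_k$ has measure zero. In the first case this follows from its dimension.

In the second case, consider the product map $U^4\to G$. At any point the image of its differential, translated to the identity, is a sum of four spaces $v_a\HH\psi_a$ with $v_a\neq0$ and $\psi_av_a=0$. The group $\Gl(2,\HH)$ is triply transitive on $\HH P^1=\HH\cup\{\infty\}$. The stabilizer of $0,1,\infty$ acts by conjugations, and every quaternion is conjugate to a complex number. So some $h\in\Gl(2,\HH)$ sends all four lines $v_a\HH$ to lines spanned by complex vectors. The matrix $J=h^{-1}\diag(i,i)\,h\in\mathfrak{sl}(2,\HH)$ then preserves each $v_a\HH$, and
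\[
\re\tr(Jv_aq\psi_a)=\re(\psi_aJv_aq)=0,\qquad\text{whereas}\qquad\re\tr(J^2)=-2 .
\]
So the differential is nowhere surjective, and the claim follows from Sard's theorem.

Being semialgebraic, $Lb_1\cdots Lb_k$ is therefore nowhere dense. By Fubini's theorem the semialgebraic set
\[
\{(b_0,\dots,b_k)\in G^{k+1}:b_0^{-1}\in Lb_1\cdots Lb_k\}
\]
also has measure zero. Its complement contains a product $O_0\times\dots\times O_k$ of nonempty open sets, and then $1\notin O_0LO_1\cdots LO_k$.
\end{proof}

For $L=U$ this shows that the least $N$ for which (\ref{intro1}) or (\ref{intro2}) is valid is $n^2$ or $n^2+1$, and that it equals $5$ when $n=2$. For $L=\Sl(2,\HH)_{r,s}$ the corresponding number lies between $(4n^2-1)/15$ and $n^2+1$.

We close by showing that the dimension of $U$ is also optimal among algebraic subgroups.

\begin{prop}
Every algebraic subgroup $L\subset G$ with $\dim L\le3$ is contained in a proper subsemigroup with nonempty interior.
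\end{prop}

\begin{proof}
Consider pairs $(l,V)$ formed by a quaternionic line and a quaternionic hyperplane in $\HH^n$. Those with $l\subset V$ have codimension $4$. So those with $hl\subset V$ for some $h\in L$ form a semialgebraic set of positive codimension. Choose a nonempty open product $O\times O'$ disjoint from this set, and a point $(l_0,V_0)$ in it.

Put $Y=LO$, an open subset of $\HH P^{n-1}$. No line in $Y$ lies in a hyperplane of $O'$. Every line close enough to a line of $V_0$ does lie in such a hyperplane. So the compact set $\cl Y$ contains no line of $V_0$.

The semigroup $S=\{g\in G:gY\subset Y\}$ contains $L$, and it is proper because $G$ is transitive on $\HH P^{n-1}$. Let $a\in G$ act as $2^{n-1}$ on $l_0$ and as $1/2$ on $V_0$. Its powers contract $\cl Y$ uniformly to $l_0\in Y$. Hence the open set $\{g:g(\cl Y)\subset Y\}$, which lies in $S$, is nonempty.
\end{proof}

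\begin{thebibliography}{99}

\bibitem{Bas} E. L. Bashkirov, Irreducible linear groups of degree 3 over a quaternion division ring containing a root subgroup, Comm. Algebra 32 (2004), 1747--1761.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{DA} D. D'Alessandro, Uniform finite generation of compact Lie groups and universal quantum gates, arXiv:quant-ph/0111133.

\bibitem{DS1} A. L. dos Santos and L. A. B. San Martin, Controllability of control systems on complex simple Lie groups and the topology of flag manifolds, J. Dyn. Control Syst. 19 (2013), 157--171.

\bibitem{DS2} A. L. dos Santos and L. A. B. San Martin, A method to find generators of a semi-simple Lie group via the topology of its flag manifolds, arXiv:1504.07271.

\bibitem{Ebe} S. Eberhard, Diameter of classical groups generated by transvections, arXiv:2308.07086.

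\bibitem{EGK} R. El Assoudi, J. P. Gauthier and I. Kupka, On subsemigroups of semisimple Lie groups, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 13 (1996), 117--133.

\bibitem{GTZ} T. Goka, T. J. Tarn and J. Zaborszky, On the controllability of a class of discrete bilinear systems, Automatica 9 (1973), 615--622.

\bibitem{Hal} Z. Halasi, Diameter of Cayley graphs of $SL(n,p)$ with generating sets containing a transvection, arXiv:2002.10443.

\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, Ann. Inst. Fourier 31 (1981), no. 4, 151--179.

\bibitem{Kre} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974), 43--52.

\bibitem{McL} J. McLaughlin, Some groups generated by transvections, Arch. Math. 18 (1967), 364--368.

\bibitem{RSS} B. A. Rodrigues, L. A. B. San Martin and A. J. Santana, Semigroups and controllability of invariant control systems on $\Sl(n,\HH)$, arXiv:2008.12171.

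\bibitem{ST} L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces, Semigroup Forum 50 (1995), 59--88.

\end{thebibliography}

\end{document}
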